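# A Short Proof of the Variational Bounds for Penalized Regression with Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi, Yoshida, and Kawahara introduced a variational upper bound on the partition function of Bayesian linear regression with a submodular penalty. They showed that the bound is proportional to the maximum a posteriori (MAP) value, and they stated an approximation guarantee for it. In this paper, we derive both results from one observation: the best Gaussian majorant in their family touches the unnormalized posterior at its own mean. The MAP identity then follows in one line, and the guarantee follows from Jensen's inequality. No duality theorem, conjugate function, or comparison of determinants is needed, and the resulting guarantee does not depend on the responses. The published guarantee omits the regularization factor $\lambda$. We prove it as printed for $\lambda\le\sqrt2$, show that it is false for every larger $\lambda$, and prove it for all $\lambda$ once this factor is restored.

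## 1 INTRODUCTION

Many penalties used for structured sparsity arise from Lovász extensions of submodular functions [1]. Treating such a penalty as a negative log prior, as in the Bayesian Lasso [9], gives a posterior whose partition function $\mathcal Z$ generally has no closed form. Takeuchi, Yoshida, and Kawahara [10] replace the penalty by a linear minorant and optimize the resulting Gaussian integral to obtain an upper bound $\overline{\mathcal Z}$.

Their main result has two parts. The first [10, Theorem 4.1] identifies $\overline{\mathcal Z}$ with an explicit multiple of the MAP value. Its proof evaluates the integral as a function of the minorant, computes a Fenchel conjugate, and invokes Fenchel duality. The second [10, Theorem 6.1] bounds $\overline{\mathcal Z}/\mathcal Z$. Its argument combines the first part with a quadratic majorant of the penalty, a second Gaussian integral, a determinant comparison, and an estimate of the norm of the MAP solution.

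In this paper, we prove both parts by differentiating the bound at the optimal minorant. The derivative shows that this minorant agrees with the penalty at the mean of the associated Gaussian, and each part follows directly from that fact. The complete argument is contained in Sections 3, 4, and 5.1, and it uses no result of [10]. It also repairs the second part, whose published statement lacks a factor $\lambda$ and whose norm estimate can fail even at $\lambda=1$.

The tools are classical. The gradient of a log partition function is a mean [11], and our key lemma is the familiar optimality relation between a proximal problem and its dual [1], obtained here directly. Our use of Jensen's inequality is the Gaussian variational lower bound studied by Challis and Barber [2], among others. For discrete models, Djolonga and Krause optimized linear minorants of submodular functions [3] and showed that the optimal approximation recovers the mode [4]. Michoel [8] connected the Lasso partition function with convex duality through an asymptotic expansion.

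The closest estimate to ours that we know is due to Liang and Chen [7, Section 3.1], who study rejection sampling. They enclose the sum of an isotropic quadratic and a Lipschitz convex function between two radial functions centered at its minimizer. Applying Jensen's inequality to their enclosure would bound the loss of the Gaussian at the mode, in the isotropic case, with twice our exponent. Starting from the optimal linear minorant avoids this factor and proves the MAP identity at the same time.

Sections 2 and 3 set up the model and the bound. Section 4 proves the MAP identity. Section 5 proves the guarantee and determines when its published form is valid. Section 6 covers kernel regression, and Section 7 concludes.

**Notation and Preliminaries** We write $[p]=\{1,\dots,p\}$ and $\|w\|_A^2=w^\top Aw$, and $X^+$ denotes the pseudoinverse of $X$. Let $F:2^{[p]}\to\mathbb R$ be submodular with $F(\emptyset)=0$, and let $f$ be its Lovász extension. With $g(S)=\sum_{i\in S}g_i$ and absolute values taken coordinatewise, put

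$$
\begin{aligned}
B(F)&=\{g\in\mathbb R^p : g(S)\le F(S)\ \forall S\subseteq[p],\ \ g([p])=F([p])\},\\
|P|(F)&=\{g\in\mathbb R^p : |g|(S)\le F(S)\ \forall S\subseteq[p]\}.
\end{aligned}
$$

The penalties in [10] are $r(w)=f(w)$, with $P=B(F)$, and $r(w)=f(|w|)$, with $P=|P|(F)$. Both are used there through the representation

$$
r(w)=\max_{g\in P}g^\top w, \tag{1}
$$

which in the second case presupposes that $F$ is nondecreasing. We take (1) as the definition of $r$ and allow $P$ to be any nonempty compact convex subset of $\mathbb R^p$. With $B=\max_{g\in P}\|g\|_2$, the Cauchy–Schwarz inequality gives

$$
r(w)-r(v)\le\max_{g\in P}g^\top(w-v)\le B\|w-v\|_2. \tag{2}
$$

## 2 REGRESSION WITH SUBMODULAR PRIORS

Fix data $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and parameters $\sigma,\eta>0$ and $\lambda\ge0$. Set

$$
q(w)=\frac1{2\sigma^2}\|Xw-y\|_2^2+\frac\eta2\|w\|_2^2,\qquad L(w)=q(w)+\lambda r(w).
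$$

The posterior density is $e^{-L}/\mathcal Z$, where $\mathcal Z=\int_{\mathbb R^p}e^{-L(w)}\,dw$. The Hessian of $q$ and its Gaussian normalizing constant are

$$
M=\frac{X^\top X}{\sigma^2}+\eta I,\qquad C=\int_{\mathbb R^p}e^{-\frac12\|u\|_M^2}\,du=\sqrt{\frac{(2\pi)^p}{\det M}}.
$$

**Example Models** The cube $P=[-1,1]^p$ gives the Lasso penalty. The base polyhedron of a cut function gives generalized fused Lasso, and a product of $\ell_1$-balls gives $\ell_1/\ell_\infty$ group Lasso.

## 3 VARIATIONAL INFERENCE

Let $L_g(w)=q(w)+\lambda g^\top w$, so that $L_g\le L$ whenever $g\in P$. The bound of [10] is

$$
\overline{\mathcal Z}=\min_{g\in P}\overline{\mathcal Z}_g\ \ge\ \mathcal Z,\qquad\text{where}\quad \overline{\mathcal Z}_g=\int_{\mathbb R^p}e^{-L_g(w)}\,dw.
$$

Let $m_g$ be the minimizer of the quadratic $L_g$. Since $L_g(w)=L_g(m_g)+\frac12\|w-m_g\|_M^2$, the function $e^{-L_g}/\overline{\mathcal Z}_g$ is the density of $\mathcal N(m_g,M^{-1})$, and

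$$
\overline{\mathcal Z}_g=Ce^{-L_g(m_g)}. \tag{3}
$$

The integrand has Gaussian decay, locally uniformly in $g$, so we may differentiate under the integral sign:

$$
\nabla_g\overline{\mathcal Z}_g=-\lambda\int_{\mathbb R^p}w\,e^{-L_g(w)}\,dw=-\lambda\overline{\mathcal Z}_g\,m_g. \tag{4}
$$

In particular, $\overline{\mathcal Z}_g$ is continuous in $g$ and attains its minimum on $P$. Fix a minimizer $g^*$ and write $m=m_{g^*}$.

## 4 RELATION TO MAP INFERENCE

The first result is the identity of [10, Theorem 4.1].

**Theorem 4.1.** *The variational bound satisfies*

$$
\overline{\mathcal Z}=\sqrt{\frac{(2\pi)^p}{\det M}}\cdot\max_{w\in\mathbb R^p}e^{-\frac1{2\sigma^2}\|Xw-y\|_2^2-\frac\eta2\|w\|_2^2-\lambda r(w)}.
$$

Both this identity and the guarantee rest on the fact that the optimal minorant is exact at $m$.

**Lemma 4.2.** *The mean $m$ satisfies $\lambda r(m)=\lambda g^{*\top}m$. Equivalently, $L(m)=L_{g^*}(m)$.*

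*Proof.* For any $g\in P$, the segment from $g^*$ to $g$ lies in $P$, so the derivative of the bound at $g^*$ in the direction $g-g^*$ is nonnegative. By (4), this says that $\lambda g^\top m\le\lambda g^{*\top}m$. Now maximize over $g\in P$. □

*Proof of Theorem 4.1.* For every $w$,

$$
L(w)\ \ge\ L_{g^*}(w)\ \ge\ L_{g^*}(m)\ =\ L(m).
$$

Thus $m$ minimizes $L$, and (3) gives $\overline{\mathcal Z}=Ce^{-L(m)}=C\max_we^{-L(w)}$. □

## 5 APPROXIMATION GUARANTEE

### 5.1 GENERAL BOUND

The guarantee printed in [10, Theorem 6.1] is

$$
\mathcal Z\le\overline{\mathcal Z}\le\exp\Big(\frac B2\Big(1+\frac{2p}\eta+\|X^+y\|_2^2\Big)\Big)\mathcal Z. \tag{5}
$$

The next theorem supplies the dependence on $\lambda$ and removes the term involving $y$.

**Theorem 5.1.** *For every $\lambda\ge0$,*

$$
0\le\log\frac{\overline{\mathcal Z}}{\mathcal Z}\le\lambda B\sqrt{\operatorname{tr}M^{-1}}\le\lambda B\sqrt{\frac p\eta}\le\frac\lambda{\sqrt2}\cdot\frac B2\Big(1+\frac{2p}\eta\Big).
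$$

*In particular, (5) holds for $\lambda\le\sqrt2$, and (5) with $\lambda B$ in place of $B$ holds for every $\lambda\ge0$.*

*Proof.* We already know that $\mathcal Z\le\overline{\mathcal Z}$. Let $W\sim\mathcal N(m,M^{-1})$. Its density is $e^{-L_{g^*}}/\overline{\mathcal Z}$, so

$$
\begin{aligned}
\log\frac{\overline{\mathcal Z}}{\mathcal Z}
&=-\log\mathbb E\,e^{-\lambda(r(W)-g^{*\top}W)}\\
&\le\lambda\,\mathbb E\,r(W)-\lambda g^{*\top}m&&\text{(Jensen)}\\
&=\lambda\,\mathbb E\,[r(W)-r(m)]&&\text{(Lemma 4.2)}\\
&\le\lambda B\sqrt{\mathbb E\|W-m\|_2^2}=\lambda B\sqrt{\operatorname{tr}M^{-1}}&&\text{((2) and Cauchy–Schwarz).}
\end{aligned}
$$

The remaining inequalities follow from $M\succeq\eta I$ and from $2\sqrt t\le1+t$ with $t=2p/\eta$. □

### 5.2 RANGE OF THE PUBLISHED BOUND

The proofs of the main results are now complete. This subsection shows that the correction to (5) is unavoidable.

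For a simple counterexample, take $n=p=1$, $X=1$, $y=0$, $\sigma=\eta=1$, $r(w)=|w|$, and $\lambda=6$. Then $B=1$, $\overline{\mathcal Z}=\sqrt\pi$, and $\mathcal Z\le\int e^{-6|w|}\,dw=1/3$. The ratio is at least $3\sqrt\pi>5$, whereas (5) bounds it by $e^{3/2}<5$. In fact, the threshold in Theorem 5.1 is exact.

**Proposition 5.2.** *For every $\lambda>\sqrt2$, inequality (5) fails for some model whose penalty is the Lovász extension of a submodular function.*

The example uses two published facts, neither of which was needed above.

- (Edmonds [5]; see also [1].) The extreme points of $B(F)$ are the vectors $g$ with $g_{\pi_i}=F(\{\pi_1,\dots,\pi_i\})-F(\{\pi_1,\dots,\pi_{i-1}\})$, where $\pi$ ranges over the orderings of $[p]$.
- (Hoeffding [6].) Let $G\sim\mathcal N(0,I_p)$ have sorted coordinates $G_{(1)}\ge\dots\ge G_{(p)}$, and let $a_i=\mathbb E\,G_{(i)}$. Then $\|a\|_2^2/p\to1$ as $p\to\infty$.

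*Proof of Proposition 5.2.* With $a$ as above and $p\ge2$, let $F(S)=a_1+\dots+a_{|S|}$. The $a_i$ are nonincreasing and sum to zero, so $F$ is submodular and nonnegative, with $F([p])=0$. Hence $0\in B(F)$ and $f\ge0$. The extreme points of $B(F)$ are the permutations of $a$, so $f(G)=\sum_ia_iG_{(i)}$ and $\mathbb Ef(G)=\|a\|_2^2$.

For $\varepsilon>0$, take $r=\varepsilon f$, $X=0$, $y=0$, and $\eta=2p$. Then $B=\varepsilon\|a\|_2$, and (5) asserts that $\log(\overline{\mathcal Z}/\mathcal Z)\le B$. Since $\min L=0$, Theorem 4.1 gives $\overline{\mathcal Z}=C$, while $\mathcal Z=C\,\mathbb E\,e^{-\varepsilon\lambda f(G)/\sqrt{2p}}$. By dominated convergence,

$$
\lim_{\varepsilon\downarrow0}\frac1B\log\frac{\overline{\mathcal Z}}{\mathcal Z}=\frac{\lambda\,\mathbb Ef(G)}{\|a\|_2\sqrt{2p}}=\frac\lambda{\sqrt2}\cdot\frac{\|a\|_2}{\sqrt p}.
$$

If $\lambda>\sqrt2$, this exceeds $1$ for large $p$, so (5) fails for small $\varepsilon$. □

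The same examples show that the bound $\lambda B\sqrt{p/\eta}$ cannot be multiplied by any universal constant smaller than $1$.

Finally, restoring $\lambda$ does not by itself complete the argument in [10], which uses the estimate $\|w^*\|_2\le\|X^+y\|_2$ for the MAP solution $w^*$. Consider Lasso with $X=(1\ \ 2)$, $y=21$, $\sigma=\lambda=1$, and $\eta=1/10$. For $g=(1,1)^\top$ and $w^*=(0,10)^\top$, we have $\nabla L_g(w^*)=0$ and $L_g(w^*)=L(w^*)$. Hence $w^*$ is the MAP solution, yet $\|w^*\|_2^2=100>441/5=\|X^+y\|_2^2$. The proof of Theorem 5.1 needs no estimate of this kind.

## 6 EXTENSION TO KERNEL REGRESSION

In the kernel model, $p=n$ and $q(w)=\frac1{2\sigma^2}\|Kw-y\|_2^2+\frac\eta2\|w\|_K^2$ for a kernel matrix $K$. Define $L$, $\mathcal Z$, and $\overline{\mathcal Z}$ from this $q$ as before. We recover [10, Theorem 7.1] and add a guarantee.

**Theorem 6.1.** *Let $K$ be positive definite and let $M'=K^\top K/\sigma^2+\eta K$. Then*

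$$
\overline{\mathcal Z}=\sqrt{\frac{(2\pi)^n}{\det M'}}\cdot\max_{w\in\mathbb R^n}e^{-L(w)}\qquad\text{and}\qquad0\le\log\frac{\overline{\mathcal Z}}{\mathcal Z}\le\lambda B\sqrt{\operatorname{tr}\big((M')^{-1}\big)}.
$$

*Proof.* The proofs of the identity and the trace bound use only that $q$ is a quadratic with positive definite Hessian. Here that Hessian is $M'$. □

## 7 CONCLUSIONS

One first-order condition shows that the optimal linear minorant of the penalty is exact at the mean of its Gaussian. This yields the MAP identity of Takeuchi, Yoshida, and Kawahara, its kernel version, and the guarantee $\overline{\mathcal Z}\le e^{\lambda B\sqrt{p/\eta}}\mathcal Z$ for linear regression. The last bound has the best possible constant and implies the published guarantee for every $\lambda$ at which that guarantee holds in general. Submodularity enters only through (1), so the results apply to the support function of any nonempty compact convex set.
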